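# On the size of linear programs for scenario reduction with respect to the cell discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract** When a probability measure with $N$ atoms in $\mathbb R^s$ is reduced to $n$ prescribed atoms with respect to the cell discrepancy, the optimal weights solve a linear program of Henrion, Küchler and Römisch with up to order $n^s$ inequalities. In this paper, we ask how many inequalities are needed to describe the set of optimal weights if arbitrary auxiliary variables are admitted. For fixed $s$ and bounded $N/n$, the worst-case number is of exact order $n^{s/2}$ if $s\ge3$ and $n\log n$ if $s=2$. For $s\geq 3$ and $N\ge n^2$, a linear system describing the discrepancy jointly in the old and the new probabilities needs at least order $n^{s-1}$ inequalities in the worst case. If the described set may also contain weights that are optimal up to a factor $\rho\in[2,2^s]$, the worst-case number is $n^{\Theta(s/\log\rho)}$ for large $n$ and every $N>n$. The lower bounds use no complexity assumption.

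**Keywords** Stochastic programming · Scenario reduction · Discrepancy · Kolmogorov metric · Extended formulations · Nonnegative rank

## 1 Introduction

Discrepancy distances govern the stability of chance constrained and mixed-integer stochastic programs, and the cost of solving such programs grows quickly with the number of scenarios. This led Henrion, Küchler and Römisch [12] to study scenario reduction with respect to discrepancies. Their algorithms try many candidate supports and compute optimal weights on each by linear programming. The present paper is concerned with how small this linear program can be made.

Let $s\ge2$. For $z\in\mathbb R^s$, write $[z]:=z+\mathbb R^s_-$ for the cell with corner $z$, and for a signed measure $\mu$ put $\|\mu\|:=\sup_z|\mu([z])|$. The cell discrepancy is $\alpha(P,Q):=\|P-Q\|$. Let $P=\sum_{i=1}^Np_i\delta_{\xi^i}$ be a probability measure with distinct scenarios $\xi^i$ and $p_i>0$. We keep $\eta=\{\xi^1,\dots,\xi^n\}$, where $n<N$, and delete the other scenarios, whose total probability we denote by $\tau$. For $q$ in the standard simplex $S_n$, let $Q_q:=\sum_{j=1}^nq_j\delta_{\xi^j}$. The redistribution problem is

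$$\Delta:=\min\{\alpha(P,Q_q)\mid q\in S_n\}.\tag{1}$$

In [12, Sect. 3.1] it is written as

$$\text{minimize } t\quad\text{subject to}\quad q\in S_n,\quad \gamma^J-t\le\sum_{j\in J}q_j\le\gamma_J+t\quad(J\in\mathcal I^*).\tag{2}$$

Here $\mathcal I^*$ consists of the index sets that cells cut out of $\eta$, and $\gamma_J$, $\gamma^J$ are the least and the greatest probability of a cell cutting out $J$. One has $\#\mathcal I^*\le(n+1)^s$, and the order $n^s$ is attained by points on the coordinate axes. In [12, Sect. 4], the enumeration of the corresponding cells is identified as the bottleneck, and the question is raised whether it can be done more efficiently.

To cover programs quite unlike (2), we use the following notion. The *size* of a system of linear equations and inequalities is its number of inequalities. For $\rho\ge1$, a *$\rho$-formulation* of (1) is a linear system in $q$ and auxiliary variables whose projection $K$ onto $q$ satisfies

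$$\{q\in S_n\mid\alpha(P,Q_q)=\Delta\}\subseteq K\subseteq\{q\in S_n\mid\alpha(P,Q_q)\le\rho\Delta\}.\tag{3}$$

Its coefficients may depend on $P$ and $\eta$ in any way. A linear program whose optimal solutions project onto those of (1) becomes a $1$-formulation when its objective is fixed at the optimal value. A linear description of the epigraph of a function between $\alpha/\rho$ and $\alpha$ becomes a $\rho$-formulation when the level is fixed at $\Delta$. Let $L_\rho(P,\eta)$ be the least size of a $\rho$-formulation, and let $L_\rho(s,N,n)$ be its maximum over all instances. Positive constants $c_s,C_s$ depend on $s$ only.

We prove that, for large $n$,

$$c_s\varphi_s(n)\le L_1(s,N,n)\le C_s\varphi_s(N),\qquad \varphi_s(n):=\begin{cases}n\log n&\text{if }s=2,\\ n^{s/2}&\text{if }s\ge3.\end{cases}\tag{4}$$

Thus, if a fixed proportion of the scenarios is kept, the exponent of (2) can be halved and cannot be lowered further. For $s\geq3$, the lower bound holds on the Halton points, with a suitable $P$. If $s\geq3$, $N\ge n^2$ and the program has to describe the discrepancy linearly in $p$ as well, the worst-case saving is at most a factor of order $n$. For $2\le\rho\le2^s$, large $n$ and all $N>n$, we obtain

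$$n^{s/(12\log_2\rho)}\le L_\rho(s,N,n)\le C_s\,n^{84s/\log_2\rho}.\tag{5}$$

Hence a loss exponential in $s$ is necessary and sufficient for an exponent independent of the dimension. The constants are not optimized.

We know of no earlier superlinear lower bound for arbitrary formulations of (1), and of no earlier formulation of the size given in (4). The attainable approximation error, a different question, is studied in [1, 20]. The closest earlier results concern running times (see [7] for a survey). Computing the star discrepancy is NP-hard [11] and W[1]-hard with respect to the dimension [10]. A cell of maximal weight among $N$ weighted points can be found in time $O(\varphi_s(N))$ by the method of Chan [5]. Backurs, Dikkala and Tzamos [2] showed that the exponent $s/2$ is optimal for the underlying weighted depth problem, under an unproved hypothesis on maximum weight cliques. Unconditional lower bounds for linear programs go back to Yannakakis [21] and Fiorini et al. [8]. Bounds whose exponent grows with a parameter, without a sharp value, were obtained for independent sets in [9].

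For $s\ge3$, our proof of (4) combines the geometric ideas of [2, 4, 5] with a counting lemma of Kaibel and Weltge [13]. The lower bound in (5) follows the lifting method of [3, 14]. The planar lower bound and the upper bound in (5) rest on constructions that appear to be new.

In Sect. 2, we derive the upper bounds. Sect. 3 contains the lower bounds for exact formulations, and Sect. 4 those for approximate ones. One technical proof is deferred to the Appendix.

## 2 Upper bounds

In this section, we construct small linear systems for the norm $\|\mu\|$ of a signed measure $\mu=\sum_aw_a\delta_a$ on a given finite set. Formulations of (1) result from putting $\mu=P-Q_q$ and adding the constraint $q\in S_n$. We write $\chi_a(z):=1$ if $a\le z$ componentwise, and $\chi_a(z):=0$ otherwise.

### 2.1 An exact formulation

The subdivision below is that of Chan [5]. It does not depend on the weights $w_a$, so the recursion can be turned into linear inequalities, as is customary for dynamic programs [17].

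**Theorem 2.1** *For any $N\ge2$ points in $\mathbb R^s$, there is a linear system in $(w,t,u)$ of size at most $C_s\varphi_s(N)$, depending only on the points, which is solvable in $u$ if and only if $\|\sum_aw_a\delta_a\|\le t$. In particular, $L_1(s,N,n)\le C_s\varphi_s(N)$.*

*Proof* Consider boxes $\Gamma=\Gamma_1\times\dots\times\Gamma_s$ with $\Gamma_k=[l_k,r_k)\cap\mathbb R$, infinite endpoints being allowed. One of the given points $a$ is *cut* in direction $k$ if $l_k<a_k<r_k$. It is *live* if $a_k<r_k$ for all $k$ and it is cut in at least two directions. If $a$ is not live, then $\chi_a$ depends on at most one coordinate on $\Gamma$, and $a$ is not live in any subbox.

We build a tree of boxes with root $\mathbb R^s$, where all points are live. Boxes without live points are leaves. For a box at depth $hs+k-1$, $1\le k\le s$, put $\theta_j:=2^{h+1}$ for $j<k$ and $\theta_j:=2^h$ for $j\ge k$, and define

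$$W(\Gamma):=\sum_{i<j}\theta_i\theta_j\,\#\{a\text{ live}\mid a\text{ is cut in directions }i\text{ and }j\}.$$

If $\Gamma$ is not a leaf, give each live point cut in direction $k$ its contribution to the terms containing $\theta_k$ as a weight. Split $\Gamma_k$ at a weighted median of the $k$th coordinates of these points, chosen among these coordinates. If there is no such point, $\Gamma$ gets a single child equal to itself.

In passing to a child, the points still cut in direction $k$ carry at most half of the weight, while $\theta_k$ is doubled. Hence $W$ does not increase, and a box at depth $hs+k-1$ has at most $s^2N4^{-h}$ live points. The total number of live points over all nodes is therefore at most

$$\sum_{h\ge0:\ 4^h\le s^2N}2^{(h+1)s}s^2N4^{-h}\le C_s\varphi_s(N).\tag{6}$$

Let $\mathcal P_k(\Gamma)$ be the partition of $\Gamma_k$ into half-open intervals by the $k$th coordinates of the live points. Let $\Gamma$ have parent $\Gamma'$. The intervals $I\in\mathcal P_k(\Gamma')$ contained in $\Gamma_k$ form a partition of $\Gamma_k$ which refines $\mathcal P_k(\Gamma)$.

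Assign each point $a$ that is live in $\Gamma'$ but not in $\Gamma$ to one direction $k$ such that $\chi_a$ depends only on $z_k$ on $\Gamma$. Let $\lambda_{\Gamma,k}(z_k)$ be the sum of the functions $w_a\chi_a$ assigned to $k$. On each of the intervals $I$, it has a constant value $\lambda_{\Gamma,k}(I)$, which is linear in $w$. Introduce variables $u_{\Gamma,k,J}$ for $J\in\mathcal P_k(\Gamma)$, equal to zero at the root, and impose

$$u_{\Gamma,k,J}\ge u_{\Gamma',k,I}+\lambda_{\Gamma,k}(I)\quad(I\subseteq J),\qquad\sum_{k=1}^su_{\Gamma,k,\Gamma_k}\le t\quad(\Gamma\text{ a leaf}).$$

Let $H_{\Gamma,k}$ be the sum of the functions $\lambda_{\cdot,k}$ along the path from the root to $\Gamma$. By induction, the componentwise least solution of the first group of inequalities is $u_{\Gamma,k,J}=\max_JH_{\Gamma,k}$. On a leaf, one has $\mu([z])=\sum_kH_{\Gamma,k}(z_k)$. The leaves partition $\mathbb R^s$, so the system is solvable exactly if $\max_z\mu([z])\le t$.

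A second copy treats $-\mu$. A node with $v\ge1$ live points causes at most $s(v+1)+1$ inequalities per child and copy, and (6) gives the assertion. □

### 2.2 Approximate formulations

If a loss is accepted, it suffices to retain a small family of cells, and no auxiliary variables are needed. The proof combines multiplicative reweighting, familiar from range searching [6], with Chebyshev extrapolation, which is used for approximate inclusion–exclusion in [15].

**Proposition 2.1** *Let $r\in\{1,\dots,s\}$. For any $N$ points in $\mathbb R^s$, there is a set $Z\subset\mathbb R^s$ with $\#Z\le C_sN^{6s/r}$ such that every signed measure $\mu$ on these points satisfies*

$$\|\mu\|\le32^r\max_{z\in Z}|\mu([z])|.$$

*Proof* Put $b:=\lceil(2^sN)^{1/r}\rceil\ge2$ and $\theta:=r/s$. Let $\mu\ne0$. After a change of sign, there is a $z$ with $\mu([z])=\|\mu\|$. We round $z$ one coordinate at a time, maintaining integers $d(a)\geq0$ and the current values of

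$$\Omega:=\sum_ab^{d(a)},\qquad\Psi:=\sum_{a\le z}w_a4^{d(a)}.$$

> **Step [0]:** Put $d(a):=0$ for all $a$.
>
> **Step [k]** ($k=1,\dots,s$)**:** Let $F(c)$ be the proportion of $\Omega$ contributed by the points with $a_k\le c$. For $\ell\ge1$, put
> $$j_\ell:=\lfloor b^\ell F(z_k)\rfloor,\qquad c_\ell:=\min\{c\in[-\infty,\infty)\mid F(c)\ge j_\ell b^{-\ell}\},$$
> and let $\sigma_\ell$ be the part of $\Psi$ contributed by the points with $a_k>c_\ell$. Choose the least $\ell=\ell_k$ with $\sigma_\ell\le\theta2^{-\ell}\Psi$. Replace $z_k$ by $c_\ell$. If $\ell\ge2$, add $\ell-1$ to $d(a)$ for all points with $c_{\ell-1}<a_k\le c_\ell$.

A cell with a coordinate $-\infty$ is understood to be empty. Before the replacement, one has $c_1\le c_2\le\dots\le z_k$ and $F(z_k)-F(c_\ell)<b^{-\ell}$. Thus $\sigma_\ell=0$ for large $\ell$, and $\ell_k$ exists as long as $\Psi>0$. The same estimate shows that a step at most doubles $\Omega$. Consequently, $b^{d(a)}\le2^sN$ and $d(a)\le r$ throughout.

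A step changes $\Psi$ to

$$\Psi'=\Psi-\sigma_\ell+(4^{\ell-1}-1)(\sigma_{\ell-1}-\sigma_\ell),$$

where the last term is absent for $\ell=1$. For $\ell\ge2$, minimality gives $\sigma_{\ell-1}-\sigma_\ell>\theta2^{-\ell}\Psi$. In both cases, by concavity of $x\mapsto x^\theta$,

$$\Psi'/\Psi\ge1+\theta2^{-\ell}(4^{\ell-1}-2)\ge1+\theta(2^{\ell-2}-1)\ge2^{\theta(\ell-2)}.$$

So $\Psi$ stays positive. With $\Lambda:=\sum_k\ell_k$, its final value is at least $2^{r(\Lambda/s-2)}\|\mu\|$.

For the final $z$ and $d$, consider the polynomial $\Phi(\lambda):=\sum_{a\le z}w_a\lambda^{d(a)}$ of degree at most $r$. Given $\lambda\in[0,1]$, choose $\zeta_1,\dots,\zeta_s$ independently, where $\zeta_k$ is the number $c_{\ell_k}$ of Step [k] with probability $\lambda^{\ell_k-1}$, and is $c_{\ell_k-1}$ otherwise. Then $\Phi(\lambda)=\mathbb E\,\mu([\zeta])$. Let $M$ be the maximum of $|\mu([\zeta])|$ over the at most $2^s$ possible corners $\zeta$. Since $|\Phi|\le M$ on $[0,1]$, the extremal property of the Chebyshev polynomial $T_r$ yields

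$$2^{r(\Lambda/s-2)}\|\mu\|\le\Phi(4)\le T_r(7)M\le16^rM.$$

From $\Lambda\ge s$ we obtain $\|\mu\|\le32^rM$. From $M\le\|\mu\|$ we obtain $\Lambda\le6s$.

Finally, $j_{\ell-1}=\lfloor j_\ell/b\rfloor$. By induction on $k$, the $s$ chosen pairs $(\ell_k,j_{\ell_k})$ therefore determine all updates of $d$ and all corners $\zeta$, without further reference to $\mu$. There are at most $2^{6s}\,2^sb^{6s}$ sequences of pairs with $\Lambda\le6s$. Let $Z$ consist of the finite corners belonging to the sequences that occur. Then $\#Z\le2^{8s}b^{6s}\le C_sN^{6s/r}$. □

The number of original scenarios can now be eliminated from the bound.

**Corollary 2.1** *For all $P$, $\eta$ and $r\in\{1,\dots,s\}$, there is a set $Z$ with $\#Z\le C_sn^{7s/r}$ and*

$$\alpha(P,Q_q)\le64^r\max_{z\in Z}|P([z])-Q_q([z])|\qquad(q\in S_n).$$

*In particular, $L_{64^r}(s,N,n)\le C_sn^{7s/r}$.*

*Proof* As in [12, Theorem 2.1], every $q\in S_n$ has a component with $q_j-p_j\ge\tau/n$. The mass of an atom is an alternating sum over $2^s$ cells, so $\alpha(P,Q_q)\ge2^{-s}\tau/n$.

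By [1], for every $M\ge2$, every probability measure on a cube is within cell discrepancy $C_s(\log M)^{s-1/2}/M$ of one with at most $M$ atoms. Apply this to the normalized deleted part of $P$, with $M$ a sufficiently large constant multiple of $n^{7/6}$. We obtain a measure $P'$ with at most $n+M$ atoms, among them $\eta$, such that

$$\|P-P'\|\le\tfrac14\,32^{-r}\alpha(P,Q_q)\qquad(q\in S_n).$$

Take $Z$ from Proposition 2.1 for the support of $P'$. Then

$$\max_{z\in Z}|(P-Q_q)([z])|\ge32^{-r}\|P'-Q_q\|-\|P-P'\|\ge\tfrac12\,32^{-r}\alpha(P,Q_q).\qquad\square$$

## 3 Lower bounds for exact formulations

In this section, we show that Theorem 2.1 is sharp. We first translate formulations of (1) into factorizations of matrices of step functions, and then construct step functions that admit no short factorization.

### 3.1 Reduction to step functions

The nonnegative rank $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices with sum $M$. We use the following observation of Yannakakis [21]. If $K$ is the projection of a linear system of size $L$, the affine functions $h_x$ are nonnegative on $K$, and $q^y\in K$, then

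$$\operatorname{rk}_+\big(h_x(q^y)\big)_{x,y}\le L+1.\tag{7}$$

Indeed, by Farkas' lemma, $h_x$ coincides on the solution set with a nonnegative combination of the $L$ slacks and the constant $1$. One evaluates this identity at a preimage of $q^y$.

**Definition 3.1** The deleted scenarios are called *exterior* if they all lie outside the smallest cell containing $\eta$. A *frame* is a finite set $A\subset\mathbb R^s$ with a least element $a^-$ and a greatest element $a^+$. A point $z\ne a^+$ with $a^-\le z\le a^+$ is called *inner*. A *step function* on $A$ is a function $G=\sum_{a\in A}w_a\chi_a$ on $\mathbb R^s$ with real coefficients.

**Proposition 3.1** *Let the deleted scenarios be exterior, let $A\subseteq\eta$ be a frame, and let $z^x$ be finitely many inner points. Let $G_y$ be finitely many step functions on $A$ with $0\le G_y\le\tau$, whose coefficients satisfy $w_a\le P(\{a\})$. Then*

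$$\operatorname{rk}_+\big((\rho-1)\tau+G_y(z^x)\big)_{x,y}\le L_\rho(P,\eta)+1.$$

*For $\rho=1$, the only condition needed on the step functions is $G_y\ge0$.*

*Proof* The smallest cell containing $\eta$ shows that $\Delta\ge\tau$. For $G_y=\sum_a w_a\chi_a$, put

$$Q^y:=P|_\eta+\tau\delta_{a^-}-\sum_{a\in A}w_a\delta_a+G_y(a^+)\delta_{a^+}.$$

Since $G_y(a^+)=\sum_aw_a\ge0$, this is a probability measure on $\eta$. Moreover,

$$(Q^y-P|_\eta)([z])=\begin{cases}0&\text{if }a^-\not\le z,\\ \tau&\text{if }a^+\le z,\\ \tau-G_y(z)&\text{otherwise.}\end{cases}$$

Both this number and the deleted mass in $[z]$ belong to $[0,\tau]$. Hence $\alpha(P,Q^y)\le\tau$, so that $\Delta=\tau$ and $Q^y$ is optimal.

By (3), the weights of $Q^y$ lie in $K$, and $h_x(q):=\rho\tau+P([z^x])-Q_q([z^x])$ is nonnegative on $K$. The cell $[z^x]$ contains neither $a^+$ nor a deleted scenario. Thus $h_x$ takes the value $(\rho-1)\tau+G_y(z^x)$ at $Q^y$, and (7) applies. The last assertion follows by scaling the $G_y$. □

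### 3.2 Well-distributed supports

Let $X_m:=\{0,\dots,m-1\}^s$, and let $A_r$ be the set of points of $X_m$ with at most $r$ nonzero coordinates. Then $\#A_r\le\binom srm^r$. By taking mixed differences, every sum of functions of at most $r$ coordinates can be written on $X_m$ as $\sum_{a\in A_r}w_a\chi_a$. On $\mathbb R^s$, this expression takes only its values on $X_m$ and the value zero.

Identify $x\in X_m$ with the subset $\{(k,x_k)\mid k=1,\dots,s\}$ of $V:=\{1,\dots,s\}\times\{0,\dots,m-1\}$. As in [8], consider

$$f_y(x):=\big(1-\#(x\cap y)\big)^2\qquad(y\subseteq V).$$

Each $f_y$ is a sum of functions of two coordinates.

Kaibel and Weltge [13, proof of Theorem 1] showed the following. If $\mathcal R$ is a family of pairs of disjoint subsets of $V$ with $\#(x\cap y')\ne1$ for all $(x,y),(x',y')\in\mathcal R$, then $\#\mathcal R\le2^{\#V}$. This applies to the disjoint pairs in the support of any term of a nonnegative rank-one decomposition of $(f_y(x))$. Each $x$ is disjoint from $2^{\#V-s}$ sets $y$, and all these pairs must be covered. Therefore,

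$$\operatorname{rk}_+\big(f_y(x)\big)_{x\in X,\,y\subseteq V}\ge2^{-s}\#X\qquad(X\subseteq X_m).\tag{8}$$

Placing pairwise interactions on coordinate planes is the idea behind the clique reductions in [2, 4]. The next proof carries it over to any support without large holes.

**Theorem 3.1** *Let $m\ge2$, and let $\eta\subset[0,1]^s$ meet every open axis-parallel rectangle in $[0,1]^s$ of volume at least $5^{-s}(3m)^{-2}$. If the deleted scenarios are exterior, then*

$$L_1(P,\eta)\ge(m/2)^s-1.$$

*Proof* Divide $(0,1)$ into five equal open intervals, and call the first three $I_0^-,I_0,I_0^+$. Divide the fourth into $3(m-1)$ equal open intervals $I_1^-,I_1,I_1^+,\dots,I_{m-1}^-,I_{m-1},I_{m-1}^+$, in this order. By assumption, we can choose in $\eta$:

- for each $a\in A_2$, a point $\tilde a\in I_{a_1}\times\dots\times I_{a_s}$;
- a point $a^+\in(4/5,1)^s$, and a pair $a^-\in(I_0^-)^s$, $e\in(I_0^+)^s$;
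- for each $k$ and each $j\ge1$, a pair $e_{kj}^-,e_{kj}^+$ with $k$th coordinates in $I_j^-$ and $I_j^+$, and with all other coordinates in $I_0$ and $I_0^+$, respectively.

These points form a frame. In each pair, the first point lies below the second, so

$$\Pi:=\chi_{a^-}-\chi_e+\sum_{k,j}\big(\chi_{e_{kj}^-}-\chi_{e_{kj}^+}\big)$$

takes nonnegative integer values. Write $f_y=\sum_{a\in A_2}w_a\chi_a$ on $X_m$ and put

$$G_y:=\sum_{a\in A_2}w_a\chi_{\tilde a}+\Big(\sum_{a\in A_2}|w_a|\Big)\Pi.$$

Clearly, $G_y(z)\ge0$ if $a^-\not\le z$ or $\Pi(z)\ge1$. In the remaining case, $z\ge e$, so every $z_k$ lies above $I_0$. No $z_k$ lies in an $I_j$ with $j\geq 1$, since the pair $e_{kj}^\pm$ would then contribute to $\Pi(z)$. Let $x_k$ be the largest $j$ for which $I_j$ lies below $z_k$. Then $\tilde a\le z$ if and only if $a\le x$, whence $G_y(z)=f_y(x)\ge0$.

For $x\in X_m$, let $z^x_k$ be the right endpoint of $I_{x_k}^+$. The point $z^x$ is inner, $\Pi(z^x)=0$ and $G_y(z^x)=f_y(x)$. The assertion follows from Proposition 3.1 and (8). □

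*Example 3.1* The first $n$ Halton points meet every open axis-parallel rectangle in $[0,1]^s$ of volume at least $C_s/n$ [18]. With exterior deleted scenarios, they therefore require size $c_sn^{s/2}$ for large $n$, whatever the probabilities $p_i$ are. The proof uses only $C_sm^2$ fixed rectangles. By a union bound, $n$ independent uniform points likewise require size $c_s(n/\log n)^{s/2}$ with probability tending to one.

### 3.3 The special case of the plane

For $s=2$, Theorem 3.1 gives only a linear bound. We gain the logarithm by using step functions of many aspect ratios on the same points. Each is the indicator of a pinwheel, and all pinwheels turn in the same direction.

**Theorem 3.2** *Let $\ell\ge2$ be even and $n\ge3\cdot2^\ell+2$. There is a set $\eta$ of $n$ points in $\mathbb R^2$ such that*

$$L_1(P,\eta)\ge\ell\,2^{\ell-3}-1$$

*whenever the deleted scenarios are exterior.*

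*Proof* Put $v^j:=(4^{-j},(-4)^j)$, and let $B$ be the set of the $2^\ell$ subset sums of $v^1,\dots,v^\ell$. Choose $a^-$ and $a^+$ strictly below and strictly above $B$ in both coordinates. Let the frame $A$ consist of $B$, $a^-$, $a^+$, and the points $(b_1,a_2^-)$ and $(a_1^-,b_2)$ for $b\in B$. Let $\eta$ be any set of $n$ points containing $A$.

Take an odd $k<\ell$ and a subset sum $o$ using neither $v^k$ nor $v^{k+1}$. There are $\ell\,2^{\ell-3}$ such pairs $(k,o)$. To each we attach the inner point $c:=o+\frac12(v^k+v^{k+1})$ and the coordinates

$$X:=2\cdot4^{k+1}(z_1-c_1),\qquad Y:=2\cdot4^{-k}(z_2-c_2).$$

In these coordinates, the points $o$, $o+v^k$, $o+v^{k+1}$ and $o+v^k+v^{k+1}$ are $(-5,-3)$, $(3,-5)$, $(-3,5)$ and $(5,3)$. For $z\ge a^-$, define

$$G:=\chi_o-\chi_{o+v^k}-\chi_{o+v^{k+1}}+\chi_{o+v^k+v^{k+1}}+\mathbf 1_{\{3\le X<5\}}+\mathbf 1_{\{-5\le Y<-3\}},$$

and put $G:=0$ elsewhere. Each strip is the difference of two functions $\chi_a$ belonging to projected points, so $G$ is a step function on $A$. Its values for $z\ge a^-$ are as follows.

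| | $X<-5$ | $-5\le X<-3$ | $-3\le X<3$ | $3\le X<5$ | $X\ge5$ |
|---|---|---|---|---|---|
| $Y\ge5$ | 0 | 1 | 0 | 0 | 0 |
| $3\le Y<5$ | 0 | 1 | 1 | 1 | 1 |
| $-3\le Y<3$ | 0 | 1 | 1 | 1 | 0 |
| $-5\le Y<-3$ | 1 | 1 | 1 | 1 | 0 |
| $Y<-5$ | 0 | 0 | 0 | 1 | 0 |

Thus $G\ge0$ and $G(c)=1$. Wherever $G=1$, one has

$$|Y|>5\ \Rightarrow\ 3\le|X|\le5,\ XY<0;\qquad|X|>5\ \Rightarrow\ 3\le|Y|\le5,\ XY>0.\tag{9}$$

Let $(G,c)$ and $(G',c')$ belong to different pairs $(k,o)$ and $(k',o')$ with $k\le k'$. We claim that $G(c')G'(c)=0$. Write $d:=c'-c=\sum_j\varepsilon_jv^j$, where the $\varepsilon_j\in\{0,\pm\frac12,\pm1\}$ are the differences of the coefficients defining $c'$ and $c$.

Suppose first that $k<k'$. Then $k'\ge k+2$, and both $\varepsilon_k$ and $\varepsilon_{k'+1}$ are nonzero. Comparing the leading term in each coordinate with the remaining geometric series gives

$$|d_1|\ge\big(\tfrac12-\tfrac13\big)4^{-k},\qquad|d_2|\ge\big(\tfrac12-\tfrac13\big)4^{k'+1}.$$

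Hence $c'$ has $|Y|\ge64/3$ in the coordinates of $G$, and $c$ has $|X|\ge64/3$ in those of $G'$. By (9), $G(c')=1$ forces $d_1d_2<0$, whereas $G'(c)=1$ forces $d_1d_2>0$. This proves the claim for $k<k'$.

If $k=k'$, all $\varepsilon_j$ are integers and $\varepsilon_k=\varepsilon_{k+1}=0$. In the coordinates of $G$, the point $c'$ has $|X|\ge64/3$ if some $\varepsilon_j$ with $j<k$ is nonzero, and $|X|\le2/3$ otherwise. Similarly, $|Y|\ge64/3$ if some $\varepsilon_j$ with $j>k+1$ is nonzero, and $|Y|\le2/3$ otherwise. At least one of the two is large, so (9) gives $G(c')=0$.

The matrix of all values $G(c')$ has a positive diagonal. By the claim, no term of a nonnegative rank-one decomposition is positive at two diagonal entries. Its nonnegative rank is thus at least $\ell\,2^{\ell-3}$, and Proposition 3.1 applies. □

Exterior scenarios can be added to any support, in any number. Theorem 2.1, Example 3.1 and Theorem 3.2 therefore yield the following.

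**Corollary 3.1** *For $s\ge2$, sufficiently large $n$ and all $N>n$, the estimates (4) hold. In particular, if $N/n$ is bounded, $L_1(s,N,n)$ is of exact order $n\log n$ for $s=2$ and $n^{s/2}$ for $s\ge3$. The lower bounds hold already for equally likely scenarios.*

### 3.4 Many original scenarios

For $N\ge n^2$, Theorem 2.1 no longer improves on (2). We show that little improvement is possible in this range if the probabilities enter linearly. Given the scenarios and $\eta$, a *joint formulation* is a linear system whose projection is

$$\Big\{(p,q,t)\in S_N\times S_n\times\mathbb R\ \Big|\ \alpha\Big(\sum_ip_i\delta_{\xi^i},Q_q\Big)\le t\Big\}.$$

The system of Theorem 2.1 and the program (13) of [12] are of this kind once the simplex constraints are added.

**Theorem 3.3** *Let $s\ge3$ and $m_0:=\min\{n,\sqrt N\}$. There always exists a joint formulation of size at most $N+C_sm_0^s$. If $m_0$ is sufficiently large, there are $N$ scenarios and a subset $\eta$ of $n$ of them for which every joint formulation has size at least $c_sm_0^{s-1}$.*

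*Proof* The coordinates of $\eta$ divide $\mathbb R^s$ into at most $(n+1)^s$ half-open boxes. On each of them, $Q_q([z])$ is constant, and among the sets of scenarios contained in $[z]$ there is a least and a greatest one. Two inequalities per box thus suffice, besides the sign constraints. Together with Theorem 2.1, this gives the upper bound.

For the lower bound, put $m:=\lfloor m_0/s\rfloor$ and $a^+:=(m,\dots,m)$. Choose $N$ scenarios containing $A_2\cup\{a^+\}$, and let $\eta$ contain $A_1\cup\{a^+\}$. For some integer $h$, the set $X:=\{x\in X_m\mid\sum_kx_k=h\}$ has at least $m^{s-1}/s$ elements. For $y\subseteq V$, define $G_y=\sum_{a\in A_2}w_a\chi_a$ by

$$G_y(x)=f_y(x)+\Big(\sum_kx_k-h\Big)^2\qquad(x\in X_m).$$

The mixed differences of $f_y$ in two distinct coordinates lie in $\{0,\pm2\}$, and those of the square equal $2$. Hence $w_a\ge0$ for $a\in A_2\setminus A_1$. With $t:=\max G_y$, put

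$$\mu:=\sum_aw_a\delta_a-t\delta_0+\big(t-G_y(a^+)\big)\delta_{a^+}.$$

This measure has total mass zero, and its negative part is carried by $\eta$. For small $\varepsilon>0$, we may therefore write $\varepsilon\mu=\sum_ip_i\delta_{\xi^i}-Q_q$ with $p\in S_N$ and $q\in S_n$. Each value $\mu([z])$ equals $0$ or $G_y(z)-t$, so $(p,q,\varepsilon t)$ is feasible. For $x\in X$, the valid inequality bounding the excess of $Q_q$ on $[x]$ has slack $\varepsilon t+\varepsilon\mu([x])=\varepsilon f_y(x)$ at this point. By (7) and (8), the size is at least $2^{-s}m^{s-1}/s-1$. □

## 4 Lower bound for approximate formulations

For $\rho>1$, the matrix in Proposition 3.1 has no zero entries, so the covering arguments of Sect. 3 do not apply. Instead, we use signed measures whose low-dimensional marginals are nonnegative.

Let $\Sigma$ be a finite set. For $y:V\to\Sigma$ and $x\in X_m$, put $y(x):=(y(1,x_1),\dots,y(s,x_s))\in\Sigma^s$. The following statement is a variant, for arbitrary alphabets, of the lifting theorems in [3, 14]. Its proof uses sunflowers, in the spirit of [16], and is given in the Appendix.

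**Proposition 4.1** *Let $0\le k<s$ and $f:\Sigma^s\to[0,\infty)$. Suppose that a signed measure $\nu$ on $\Sigma^s$ has nonnegative marginals on all sets of at most $k$ coordinates, and that $\int f\,d\nu<0$. Then there is a $c>0$ such that, for all $m\ge2$,*

$$\operatorname{rk}_+\big(f(y(x))\big)_{x,y}\ge c\,(m/\log m)^{k+1}.$$

Linear equations that are locally solvable but globally far from solvable are a standard source of such measures, cf. [19]. A large alphabet gives a short construction with the required dependence on the parameters.

**Proposition 4.2** *Let $2\le r\le k<s$. There exist a finite set $\Sigma$, a function $g:\Sigma^s\to[0,1]$ which is a sum of functions of $r$ coordinates, and a signed measure $\nu$ whose marginals on at most $k$ coordinates are probability measures, such that*

$$\int g\,d\nu\ge\frac1r\Big(\frac sk\Big)^{r-1}.$$

*Proof* Let $\mathbb F$ be a prime field with more than $2^{\binom sr}$ elements. Put $d:=\binom{k-1}{r-1}$ and $\Sigma:=\mathbb F^d$. To the $r$-subsets $e$ of $\{1,\dots,s\}$ assign Vandermonde vectors $v_e\in\mathbb F^d$, any $d$ of which are linearly independent. Consider the equations

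$$\Big\langle v_e,\sum_{i\in e}\sigma_i\Big\rangle=\beta_e\qquad(\sigma\in\Sigma^s).$$

Any $sd+1$ of the left-hand sides satisfy a nontrivial linear relation. Fix one relation for each such set. These relations define fewer than $\#\mathbb F$ hyperplanes, so some vector $\beta$ violates all of them. For this $\beta$, no $\sigma$ satisfies more than $sd$ equations. Let $g(\sigma)$ be the number of satisfied equations divided by $sd$.

For $\#S\le k$, let $\nu_S$ be the uniform distribution on the solutions in $\Sigma^S$ of the equations with $e\subseteq S$. Adding an index $i$ to a set of fewer than $k$ indices imposes at most $d$ linearly independent conditions on $\sigma_i$. Hence every solution has the same positive number of extensions, and the $\nu_S$ are well defined and consistent under taking marginals.

Define $\nu$ by its Fourier coefficients. A character of $\Sigma^s$ depending only on a set $S$ of at most $k$ coordinates gets its integral under $\nu_S$, and every other character gets zero. Then $\nu$ is real and has the marginals $\nu_S$. Each equation holds with $\nu$-measure one, so

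$$\int g\,d\nu=\frac{\binom sr}{sd}=\frac1r\binom{s-1}{r-1}\Big/\binom{k-1}{r-1}\ge\frac1r\Big(\frac sk\Big)^{r-1}.\qquad\square$$

**Theorem 4.1** *Let $s\ge2$ and $2\le\rho\le2^s$. For all sufficiently large $n$, depending on $s$ and $\rho$, and all $N>n$,*

$$n^{s/(12\log_2\rho)}\le L_\rho(s,N,n)\le C_s\,n^{84s/\log_2\rho}.$$

*Proof* For $\rho<64$, the upper bound follows from (2). Otherwise, apply Corollary 2.1 with $r=\lfloor\frac16\log_2\rho\rfloor\ge\frac1{12}\log_2\rho$.

For the lower bound, put $k:=\lfloor s/4\rfloor$ and $r:=\lfloor\log_2\rho\rfloor+2\le3\log_2\rho$. Then

$$\frac{k+1}r>\frac s{12\log_2\rho}.\tag{10}$$

If $r\le k$, Proposition 4.2 provides $g$ and $\nu$ with $\int g\,d\nu\ge4^{r-1}/r\ge2^{r-1}>\rho$. If $r>k$, replace $(r,k)$ by $(1,0)$, which preserves (10). In that case, take $\Sigma=\{0,1\}$, $g(\sigma)=\sigma_1$, and any signed measure $\nu$ of total mass one with $\int g\,d\nu>\rho$. In both cases, $f:=\rho-g$ satisfies the assumptions of Proposition 4.1.

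Let $m$ be maximal with $\binom srm^r+1\le n$, and let $\eta$ contain the frame $A_r\cup\{(m,\dots,m)\}$. All points of $X_m$ are inner. For each $y:V\to\Sigma$, the function $x\mapsto\tau\big(1-g(y(x))\big)$ is a sum of functions of at most $r$ coordinates. It therefore extends to a step function $G_y$ on this frame with $0\le G_y\le\tau$, whose coefficients are proportional to $\tau$.

Give each point of $\eta$ the probability $(1-\tau)/n$, and distribute the mass $\tau$ over $N-n$ exterior scenarios. For sufficiently small $\tau>0$, Propositions 3.1 and 4.1 yield

$$L_\rho(P,\eta)+1\ge\operatorname{rk}_+\big(\tau f(y(x))\big)_{x,y}\ge c\,(m/\log m)^{k+1}.$$

Since $m$ is of order $n^{1/r}$ and (10) is strict, the assertion follows. □

*Remark 4.1* The lower bounds are worst-case statements about linear descriptions. The instances for (4) and (5) have exterior deleted scenarios, and in Theorem 4.1 these carry a small total probability. No bound is implied on the time needed to find a single optimal $q$, for example by cutting planes. The exact order of $L_1(s,N,n)$ for unbounded $N/n$ remains open, as does the gap of one in the exponent in Theorem 3.3.

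## Appendix

*Proof of Proposition 4.1* Let $D$ be the density of $\nu$ with respect to the uniform distribution on $\Sigma^s$. After scaling, $f\le1$, $|D|\le1$ and $\int f\,d\nu=-2\varepsilon$ with $0<\varepsilon\le\frac12$. Let $R\le m^s$ be the nonnegative rank, and write

$$f(y(x))=\sum_{l=1}^Ra_l(x)b_l(y),\qquad a_l,b_l\ge0,\quad\mathbb E\,b_l=1,$$

where expectations refer to a uniformly distributed $y$. Put $\beta_l(x):=\mathbb E[D(y(x))b_l(y)]\ge-1$. For every $x$,

$$\sum_la_l(x)\le1,\qquad\sum_la_l(x)\beta_l(x)=-2\varepsilon.$$

The numbers $a_l(x)$ with $\beta_l(x)<-\varepsilon$ thus sum to at least $\varepsilon$. Consequently, the sets

$$Y_l:=\{x\in X_m\mid\beta_l(x)<-\varepsilon,\ a_l(x)\ge\varepsilon/R\}$$

cover $X_m$. If $Y_l\ne\emptyset$, then $f\le1$ implies $b_l\le R/\varepsilon$.

Regard the members of $Y_l$ as subsets of $V$. Suppose that $T\geq1$ of them contain a common set $C$ with $\#C\le k$ and are pairwise disjoint outside $C$. Let $\bar D(y)$ be the average of $D(y(x))$ over these members. Conditionally on $y|_C$, the $T$ terms are independent and lie in $[-1,1]$. Their conditional means are nonnegative by the assumption on the marginals of $\nu$. Hoeffding's inequality bounds the probability of $\bar D<-\varepsilon/2$ by $e^{-T\varepsilon^2/8}$. Therefore,

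$$-\varepsilon>\mathbb E[\bar D\,b_l]\ge-\frac\varepsilon2-\frac R\varepsilon\,e^{-T\varepsilon^2/8},$$

which gives $T<T_0:=8\varepsilon^{-2}\log(2R/\varepsilon^2)$.

Given $C$ with $\#C\le k$, take a maximal family of this kind. Its members cover fewer than $sT_0$ elements outside $C$. By maximality and since $k<s$, every member of $Y_l$ containing $C$ contains one of these elements.

Start from $C=\emptyset$ and apply this observation $k+1$ times. We obtain at most $(sT_0)^{k+1}$ sets of cardinality $k+1$ such that every member of $Y_l$ contains one of them. Each of these sets is contained in at most $m^{s-k-1}$ members of $X_m$. Summing over $l$ gives

$$m^s\le R\,(sT_0)^{k+1}m^{s-k-1}.$$

As $R\le m^s$, one has $T_0=O(\log m)$, and the assertion follows. □
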